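# Leaky integration as exact inference: A unique hidden world and the price of a second timescale

Claude

*Autonomous unpublished manuscript*

## Abstract

People and animals predict categorical outcomes much as a leaky integrator does. Ryali, Reddy and Yu showed that one such rule, EXP, whose constant term acts as a "persistent prior", approximates Bayesian prediction in a change-point model. They asked whether some generative model makes it exact. We answer this question for any number $d$ of integrators, among hidden Markov environments that are complete, meaning that the data bear on every feature of the hidden state. With one integrator, such an environment always exists, even for the plain delta rule. Its rate process is unique and evolves by Pitman–Yor resampling. With several integrators there is a threshold. Let $\kappa$ be the prior pseudo-count injected per trial and let $D\in[0,1)$ measure the spread of the time constants. An environment exists if $\kappa\ge 2(d-1)D$, and none exists if $\kappa<D/100$. Thus a linear learner can be Bayesian on several timescales only if it has a persistent prior. We also prove that no stationary Gaussian process or change-point process makes EXP exact, that EXP is essentially the only nontrivial exact filter with Beta beliefs, and that data-independent learning rates are exactly minimax at every level of volatility.

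## Introduction

Choices in sequential tasks are often well described by a weighted sum of recent outcomes. The weights decay exponentially [1, 2], or as a mixture of exponentials [3, 4]. For Gaussian observations, exponential weighting has a classical justification: it is optimal for a random walk observed in noise [5]. For binary outcomes, the usual justification is approximate. Ryali, Reddy and Yu [1] showed that a leaky integrator with a bias term, called EXP, agrees with the Dynamic Belief Model (DBM) up to an error $O(\alpha^2)$, where $1-\alpha$ is the probability of a change point. They traced its advantage over the delta rule to the bias term, the *persistent prior*. They closed by suggesting that EXP might be exact for another generative model, perhaps one driven by a Gaussian process.

Several lines of work bear on this question. In a static world, linear prediction characterizes the Beta prior [6]. In a changing world, one can obtain exponential weights by discounting a conjugate posterior or a likelihood after each trial [7, 8, 9, 10]. This prescribes how beliefs move, but it does not provide a hidden process that evolves independently of the observations. Wright–Fisher models provide such a process, but their filters grow with the number of trials [11, 12]. The idea of solving for a transition kernel that preserves a conjugate family goes back to [13, 14].

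The closest result is due to Petrillo [15], for events in continuous time. He showed that a Hawkes process with a continuous nonzero kernel is a Poisson process with a hidden random rate exactly when that kernel is a single exponential. One might therefore expect that learning on several timescales is never exactly Bayesian.

Here we show that for trial-by-trial categorical data, the answer depends on the persistent prior. One timescale needs none. Several timescales need an amount proportional to their spread, and we determine this amount up to a factor depending only on $d$. Whenever a complete environment exists, the learning rule determines the whole law of its hidden rate.

Section 1 defines the learners and environments. Section 2 proves the main theorem, describes the one-timescale world, proves a converse, and treats $m$-ary data. Section 3 derives a minimax property, and Section 4 discusses implications and limitations.

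## 1 Learning Models

Outcomes $x_t$ are binary until Section 2.6. For a probability $\gamma$ we write $\bar\gamma=1-\gamma$. We write $\mathrm B$ for the Beta function and $(a)_k=a(a+1)\cdots(a+k-1)$. Gamma variables have unit scale, and $\mathrm{Gamma}(0)$ is the point mass at $0$.

### 1.1 Hidden Environments

**Generative model.** An *environment* is a time-homogeneous Markov chain $(S_t)_{t\ge1}$ on a standard Borel space, with kernel $K$, together with a measurable rate $\gamma_t=\gamma(S_t)\in[0,1]$. Given the entire chain, the $x_t$ are independent $\mathrm{Bernoulli}(\gamma_t)$. In DBM, $S_t=\gamma_t$ is retained with probability $\alpha>0$ and is otherwise redrawn from a Beta prior. The Fixed Belief Model (FBM) is the case $\alpha=1$.

**Recognition model.** For a word $w=x_{1:t-1}$, the *belief* $\mu_w$ is the conditional law of $S_t$ given $w$. For bounded $g$,

$$\mu_{wx}(g)=\frac{\mu_w(\gamma^x\bar\gamma^{1-x}Kg)}{\mu_w(\gamma^x\bar\gamma^{1-x})}.\tag{1}$$

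The environment *realizes* a prediction rule $P_t=P_t(x_{1:t-1})$ if $\mu_w(\gamma)=P_t$ for every $w$.

**Completeness.** Without a further condition, every rule has an uninformative realization: generate outcomes from the rule, let $S_t=x_{1:t}$, and set $\gamma_t=x_t$. This state contains a feature, $x_t-P_t$, whose expectation is zero whatever has been observed. We exclude such states with the standard notion of bounded completeness.

An environment is *complete* if every bounded measurable $g$ with $\mu_w(g)=0$ for all $w$ vanishes almost surely under every $\mu_w$. In words, the data can move the expectation of any nonconstant bounded feature of the state. DBM and FBM are complete, because the belief after $k$ ones is the prior times a polynomial of degree exactly $k$.

### 1.2 Exponential Filtering on Several Timescales

We study the rule

$$P_t=C+\sum_{j=1}^d\eta_jz_{t,j},\qquad z_{t+1,j}=\beta_j(z_{t,j}+x_t),\tag{2}$$

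with $\eta_j>0$ and distinct $\beta_j\in(0,1)$. The time constants are $\tau_j=1/(1-\beta_j)$. Predictions lie in $[C,1-\bar C]$, where $\bar C=1-C-\sum_j\eta_j(\tau_j-1)$, and we require $C,\bar C\ge0$. The initial state is $z_{1,j}=p(\tau_j-1)$, for any $p\in[0,1]$ such that $0<P_1<1$. Then $0<P_t<1$ for all $t$.

Put $\theta=1/\sum_j\eta_j$ and $n=\theta+1$. Let $\langle\cdot\rangle$ denote the average over $j$ with weights $\pi_j=\theta\eta_j$. Define

$$\kappa=\frac{\theta C}{\langle\tau\rangle},\qquad \bar\kappa=\frac{\theta\bar C}{\langle\tau\rangle},\qquad D=1-\frac1{\langle\tau\rangle\langle1/\tau\rangle}.\tag{3}$$

The numbers $\kappa,\bar\kappa$ measure the persistent prior for the two outcomes. The *spread* $D\in[0,1)$ is one minus the ratio of the harmonic to the arithmetic mean of the time constants, so $D=0$ exactly when $d=1$. The definition of $\bar C$ gives

$$1+\kappa+\bar\kappa=n/\langle\tau\rangle.\tag{4}$$

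For $d=1$, rule (2) is EXP. In the notation of [1],

$$P_{t+1}=(1-\alpha)P_0+\alpha\big(P_t+G(x_t-P_t)\big),\tag{5}$$

with $G=1/n$, $\beta=\alpha(1-G)$, $\kappa=(1-\alpha)\theta P_0$ and $\bar\kappa=(1-\alpha)\theta\bar P_0$. The delta rule is the case $\alpha=1$.

It will help to rewrite (2) in terms of the pseudo-counts $a_t=\theta P_t$ and $s_t=a_t+x_t$. Let $f=\langle\beta\rangle$ and $Q=\mathrm{diag}(\beta_j)$.

**Lemma 1.** *There are $\lambda_i\in(0,1)$ and $\rho_i>0$, for $1\le i<d$, and an invertible affine map $z\mapsto(a,r_1,\dots,r_{d-1})$, such that for arbitrary real inputs $x_t$,*

$$a_{t+1}=\kappa+fs_t+D\sum_i\rho_ir_{t,i},\qquad r_{t+1,i}=\lambda_ir_{t,i}+(1-\lambda_i)s_t.\tag{6}$$

*If $d\ge2$, then $f+\sum_i\rho_i=1$, $\;D\sum_i\rho_i(1-\lambda_i)\le f$, and $0<r_{1,i}<n$. The complements $\bar a=\theta-a$, $\bar s=n-s$, $\bar r_i=n-r_i$ satisfy (6) with $\bar\kappa$ in place of $\kappa$.*

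*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Put $v_0=(\sqrt{\pi_j})_j$ and $\tilde z=(\sqrt{\pi_j}z_j)_j$. Then $\tilde z_{t+1}=Q(\tilde z_t+x_tv_0)$ and $v_0\cdot\tilde z=a-\theta C$.

Choose an orthonormal basis $v_1,\dots,v_{d-1}$ of $v_0^\perp$ that diagonalizes the quadratic form $Q$ on that subspace. Put $\lambda_i=v_i\cdot Qv_i$ and $c_i=v_0\cdot Qv_i$. If $c_i=0$, then $v_i$ would be an eigenvector of $Q$, hence a coordinate direction, and could not be orthogonal to $v_0$. So $c_i\neq0$. The Schur complement formula gives

$$1-f-\sum_i\frac{c_i^2}{1-\lambda_i}=\frac1{v_0\cdot(I-Q)^{-1}v_0}=\frac1{\langle\tau\rangle}.$$

Since $1-f=\langle1/\tau\rangle$, the sum equals $D(1-f)$. Set

$$\rho_i=\frac{c_i^2}{D(1-\lambda_i)},\qquad r_i=\theta C+\frac{1-\lambda_i}{c_i}\,v_i\cdot\tilde z.$$

Substitution gives (6), and $\sum_ic_i^2\le|Qv_0|^2=\langle\beta^2\rangle\le f$. The initial state is a fixed point under the constant input $p$, so $r_{1,i}=a_1+p\in(0,n)$. The statement about complements follows from (4). □

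## 2 Relationship Between Learners and Environments

**Theorem 1.** *Consider the rule (2).*

*(a) If $\min(\kappa,\bar\kappa)\ge2(d-1)D$, it is realized by a complete environment with state space $(0,1)^d$. In particular, EXP and the delta rule always have such an environment.*

*(b) All complete environments that realize it give the same law to the process $(\gamma_t)_{t\ge1}$. In each of them,*

$$\gamma_t\mid x_{1:t-1}\sim\mathrm{Beta}(\theta P_t,\theta\bar P_t).$$

*(c) If any complete environment realizes it, then $\min(\kappa,\bar\kappa)\ge D/100$.*

Parts (b) and (c) assume nothing about the dimension of the hidden state or the form of the beliefs. As an example, a single delta rule is exactly Bayesian, but the average of two delta rules with different learning rates has $\kappa=0<D$ and is Bayesian in no complete environment.

### 2.1 Building the Environment

The environment has to carry out the arithmetic of (6) on the learner's pseudo-counts without knowing their values. We encode a count $s$ as a $\mathrm{Gamma}(s)$ variable. Counts are added by adding independent variables. The next lemma shows that a count can also be shrunk at no cost, and split at a cost of one pseudo-count per extra piece.

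**Lemma 2.** *Let $k\ge0$, and let $\rho_0,\dots,\rho_k>0$ have sum at most $1$. There is a single Markov kernel that, for every $s>0$, maps $\mathrm{Gamma}(s)$ to*

$$\mathrm{Gamma}(\rho_0s)\otimes\mathrm{Gamma}(1+\rho_1s)\otimes\cdots\otimes\mathrm{Gamma}(1+\rho_ks).$$

The proof combines a known positivity property of Gamma ratios [18] with the convolution method for comparing exponential families [19].

*Proof.* We use the classical formula

$$\log\Gamma(1+s)=\Gamma'(1)s+\int_0^\infty(e^{-su}-1+su)\frac{du}{u(e^u-1)}.$$

For $M(s)=\Gamma(1+s)/\prod_{i=0}^k\Gamma(1+\rho_is)$, it gives

$$\log M(s)=\text{const}\cdot s+\int_0^\infty(e^{-su}-1+su)\Big[\frac1{e^u-1}-\sum_i\frac1{e^{u/\rho_i}-1}\Big]\frac{du}u.$$

The bracket is nonnegative, because $e^{u/\rho}-1\ge(e^u-1)/\rho$ for $\rho\le1$. By the Lévy–Khintchine theorem, $M(s)=\int v^s\,\zeta(dv)$ for $s\ge0$, where $\zeta$ is a probability measure on $(0,\infty)$.

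Under $\mathbb P_s$, let $V$ have law $v^s\zeta(dv)/M(s)$, and let $(Y_0,\dots,Y_k)$ be independent of $V$ with the target law. Put $Z=V\prod_iY_i^{\rho_i}$. Since

$$M(s)=\frac{\Gamma(s)}{\rho_0\Gamma(\rho_0s)\prod_{i\ge1}\Gamma(1+\rho_is)},$$

multiplying moments gives $\mathbb E_sZ^q=\Gamma(s+q)/\Gamma(s)$ for $q\ge0$. Hence $Z\sim\mathrm{Gamma}(s)$. The density $d\mathbb P_s/d\mathbb P_1$ is proportional to $Z^{s-1}$, so the conditional law of $(Y_i)$ given $Z$ does not depend on $s$. This conditional law is the required kernel. □

*Proof of Theorem 1(a).* **Construction.** Define

$$h_i=\frac{1+\rho_ir_i}{1-\lambda_i},\qquad\bar h_i=\frac{1+\rho_i\bar r_i}{1-\lambda_i}.$$

Their sum $n_i$ is a constant. By (6),

$$\begin{aligned}h_{t+1,i}&=\lambda_ih_{t,i}+(1+\rho_is_t),\\ a_{t+1}&=[\kappa-2(d-1)D]+fs_t+\sum_iD\big(1+(1-\lambda_i)h_{t,i}\big),\end{aligned}\tag{7}$$

and likewise for the complements.

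The state is $(\gamma,\omega_1,\dots,\omega_{d-1})\in(0,1)^d$. We will arrange that the belief is always

$$\mathrm{Beta}(a,\bar a)\otimes\bigotimes_i\mathrm{Beta}(h_i,\bar h_i),\tag{8}$$

and we take (8) at $t=1$ as the initial law.

To make a transition, draw independent $R\sim\mathrm{Gamma}(n)$ and $R_i\sim\mathrm{Gamma}(n_i)$. Form the two lists $(R\gamma,(R_i\omega_i)_i)$ and $(R\bar\gamma,(R_i\bar\omega_i)_i)$. Observing $x_t$ changes the first factor of (8) to $\mathrm{Beta}(s,\bar s)$. Under the posterior, the entries of the lists are therefore independent Gamma variables with shapes $(s,(h_i)_i)$ and $(\bar s,(\bar h_i)_i)$.

Process the first list as follows, naming each variable by its shape. The first three steps use Lemma 2.

1. Split $s$ into $fs$ and the pieces $1+\rho_is$.
2. Split each $h_i$ into $\lambda_ih_i$ and $1+(1-\lambda_i)h_i$.
3. Shrink each piece $1+(1-\lambda_i)h_i$ by the factor $D$.
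4. Draw a fresh $\mathrm{Gamma}(\kappa-2(d-1)D)$ variable, and add the pieces as in (7).

Each piece is used once, so the outputs are independent Gamma variables with shapes $a_{t+1}$ and $h_{t+1,i}$. Process the second list in the same way, with $\bar\kappa$. Each new state coordinate is an output of the first list divided by its sum with the matching output of the second.

This transition uses only the current state, fixed constants and fresh randomness. By induction the belief is (8), and the prediction is $a_t/\theta=P_t$.

**Completeness.** Let $\Omega\subset\mathbb R^d$ be the open convex set of $z$ for which all parameters in (8) are positive. For bounded $g$, its integral $\Phi(z)$ under (8) is real analytic on $\Omega$. Suppose that $\Phi$ vanishes at every state reached by a word. By continuity it vanishes on $\mathcal A\cap\Omega$, where

$$\mathcal A=\Big\{\sum_{k\ge1}\epsilon_kQ^k\mathbf1:\epsilon_k\in\{0,1\}\Big\}.$$

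This intersection is nonempty: a nonconstant digit sequence gives $0<a<\theta$ and $0\le r_i\le n$.

Let $\mathcal I$ be the space of analytic functions on $\Omega$ that vanish on $\mathcal A\cap\Omega$. Order the rates so that $\beta_1>\dots>\beta_d$. We show by induction on $j$ that $\mathcal I$ is closed under $\partial_j$.

Suppose it is closed under $\partial_1,\dots,\partial_{j-1}$, and take $\Psi\in\mathcal I$. By analyticity, $\Psi$ vanishes on $\Omega\cap(z+\mathrm{span}(e_1,\dots,e_{j-1}))$ for every $z\in\mathcal A\cap\Omega$. Changing the $k$th digit of such a $z$ gives $z\pm Q^k\mathbf1$, which lies in $\mathcal A\cap\Omega$ for large $k$. Hence

$$\Psi\Big(z\pm\sum_{l\ge j}\beta_l^ke_l\Big)=0=\Psi(z).$$

Dividing by $\pm\beta_j^k$ and letting $k\to\infty$ gives $\partial_j\Psi(z)=0$, which completes the induction.

All derivatives of $\Phi$ thus vanish at a point, so $\Phi\equiv0$. In logit coordinates, (8) is an exponential family with natural parameter $(a,h_1,\dots,h_{d-1})$, which ranges over an open set. Uniqueness of Laplace transforms gives $g=0$ almost everywhere. □

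### 2.2 The Learner Determines the Environment

Each rate $\gamma_t$ is sampled only once, so the law of the outcomes does not directly reveal even $\mathbb E\gamma_t^2$. Completeness recovers all the missing moments. For use in part (c), we also recover moments of real order.

**Lemma 3.** *Suppose a complete environment realizes (2). Run (2) on real inputs $x_1,\dots,x_N$ for which every $s_t$ lies in $(0,n)$. Then every $a_t$ lies in $(0,\theta)$, and*

$$\mathbb E\prod_{t\le N}\gamma_t^{x_t}\bar\gamma_t^{1-x_t}=\prod_{t\le N}\frac{\mathrm B(s_t,n-s_t)}{\mathrm B(a_t,\theta-a_t)}.\tag{9}$$

*Proof of Theorem 1(b) and Lemma 3.* **Step 1: operators on polynomials.** Use the affine coordinates $(a,y)$ on $\mathbb R^d$, where $y=(z_j-z_1)_{j\ge2}$. Adding $x\mathbf1$ to $z$ adds $x$ to $a$ and leaves $y$ fixed.

For $c>0$, define a linear map on polynomials by $J_c(a^ky^l)=y^l(a)_k/(c)_k$. When $0<a<c$, we have $J_c\phi(a,y)=\mathbb E\,\phi(U,y)$ with $U\sim\mathrm{Beta}(a,c-a)$. Checking monomials gives

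$$\frac a\theta\,(J_n\phi)(a+1,y)=J_\theta(a\phi),\qquad\Big(1-\frac a\theta\Big)(J_n\phi)(a,y)=J_\theta\big((1-a)\phi\big).\tag{10}$$

Let $Lq(z)=q(Qz)$, and define

$$T=J_\theta J_n^{-1}L,\qquad Xq=J_\theta\big(a\,J_\theta^{-1}q\big).$$

For each $k$, the maps $J_c$, $L$ and $T$ are bijections of the polynomials of degree at most $k$.

**Step 2: integer moments.** Let $z_w$ be the learner's state after $w$. Say that a bounded function $g$ of the hidden state *represents* a polynomial $q$ if $\mu_w(g)=q(z_w)$ for all $w$. In that case (1) and (10) show that

$$Kg\text{ represents }Tq,\qquad\gamma Kg\text{ represents }XTq.$$

The represented polynomials of degree at most $k$ form a finite-dimensional space. The map $T$ sends this space injectively into itself, and hence onto itself.

So if $g$ represents $q$, we can write $q=Tq'$, where some $g'$ represents $q'$. Then $g-Kg'$ represents $0$. By completeness, $g=Kg'$ almost surely under every belief. Therefore

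$$\gamma g\text{ represents }Xq.$$

Starting from $g=q=1$, we obtain

$$\mathbb E\prod_{t\le N}\gamma_t^{k_t}=\big(X^{k_1}TX^{k_2}\cdots TX^{k_N}1\big)(z_\emptyset).$$

The right side depends only on the rule, and bounded random vectors are determined by their moments. Also, $\mu_w(\gamma^k)=(X^k1)(z_w)=(a)_k/(\theta)_k$, which are the moments of $\mathrm{Beta}(a,\theta-a)$. This proves (b).

**Step 3: real moments.** Say that a probability measure $\nu$ on the state space *sits at* $z=(a,y)$ if $\nu(g)=q(z)$ whenever $g$ represents $q$. The initial law sits at $z_\emptyset$.

Suppose $\nu$ sits at $z$. By (b), the indicator of $\{\gamma\in\{0,1\}\}$ represents $0$. Thus $0<\gamma<1$ holds $\nu$-almost surely, and $a=\theta\,\nu(\gamma)\in(0,\theta)$.

Let $g$ represent $q$. Put $\phi=J_n^{-1}Lq$ and let $U\sim\mathrm{Beta}(a,\theta-a)$. Since $\gamma^kKg$ represents $X^kTq=J_\theta(a^k\phi)$,

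$$\nu(\gamma^kKg)=\mathbb E[U^k\phi(U,y)]\qquad(k\ge0).$$

Finite signed measures on $[0,1]$ are determined by their moments. We may therefore replace the $k$th power by any function that is integrable under the law of $U$. If $s=a+x\in(0,n)$, this gives

$$\nu(\gamma^x\bar\gamma^{1-x}Kg)=\frac{\mathrm B(s,n-s)}{\mathrm B(a,\theta-a)}\,J_n\phi(s,y)=\frac{\mathrm B(s,n-s)}{\mathrm B(a,\theta-a)}\,q\big(Q(z+x\mathbf1)\big).$$

So the update (1), applied to $\nu$ with the real input $x$, has this Beta ratio as its denominator and produces a measure that sits at $Q(z+x\mathbf1)$. The left side of (9) is the product of the successive denominators. Induction proves the lemma. □

### 2.3 Breakdown Under a Weak Prior

The left side of (9) is a moment generating function, so it is log-convex. Petrillo [15] uses the same property of a Gamma moment formula, on a time grid that becomes arbitrarily fine. Here the trials cannot be subdivided, and we test convexity on counts that alternate from trial to trial.

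*Proof of Theorem 1(c).* Let $d\ge2$. By symmetry between the outcomes, it suffices to bound $\kappa$.

The map $(x_t)_{t\le N}\mapsto(s_t)_{t\le N}$ is an affine bijection. By Hölder's inequality, the logarithm of (9) is therefore convex in $s\in(0,n)^N$. Set $s_t=\sigma$ for even $t$ and $s_t=\delta$ for odd $t$. Differentiating twice in $\sigma$, with $\psi=(\log\Gamma)''$, gives

$$\lfloor N/2\rfloor\,[\psi(\sigma)+\psi(n-\sigma)]\ge\sum_{t\le N}(\partial_\sigma a_t)^2\,[\psi(a_t)+\psi(\theta-a_t)].$$

By (6), $a_t\to\kappa+u\sigma+v\delta$ along odd $t$ and $a_t\to\kappa+v\sigma+u\delta$ along even $t$, as affine functions of $(\sigma,\delta)$. Here

$$u=f+D\sum_i\frac{\rho_i\lambda_i}{1+\lambda_i},\qquad v=D\sum_i\frac{\rho_i}{1+\lambda_i}.$$

Divide by $N/2$, let $N\to\infty$, and then let $\delta\to0$. Since $\psi$ is positive and decreasing,

$$\psi(\sigma)+\psi(n-\sigma)\ge u^2\psi(\kappa+u\sigma)+u^2\psi(n-u\sigma)+v^2\psi(\kappa+v\sigma).\tag{11}$$

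Lemma 1 and (4) give

$$u\ge v\ge\tfrac12D(1-f)\ge\tfrac12D(1-u),\qquad1-u\ge1-u-v=\frac1{\langle\tau\rangle}\ge\frac1n.$$

Choose $\sigma=1/(7(1-u))$. Then

$$\sigma\le n/7,\qquad\sigma-u\sigma=1/7,\qquad u\sigma\ge v\sigma\ge D/14.$$

Let $H(y)=y^2[\psi(y)+\psi(n-y)]$. Multiplying (11) by $\sigma^2$ and rearranging gives

$$(v\sigma)^2\psi(\kappa+v\sigma)\le H(\sigma)-H(u\sigma)+(u\sigma)^2[\psi(u\sigma)-\psi(\kappa+u\sigma)].\tag{12}$$

From $\psi(y)=\sum_{k\ge0}(y+k)^{-2}$ we have

$$y^{-2}\le\psi(y)\le y^{-1}+y^{-2},\qquad|\psi'(y)|\le y^{-2}+2y^{-3},\qquad(y^2\psi(y))'=\sum_{k\ge1}\frac{2yk}{(y+k)^3}\le2.$$

For $y\le n/7$ we have $y/(n-y)\le1/6$ and $1/(n-y)\le7/6$. Hence

$$H'(y)\le2+\tfrac13\big(1+\tfrac76\big)+\tfrac1{36}\big(1+\tfrac73\big)=\tfrac{76}{27},$$

and $H(\sigma)-H(u\sigma)\le76/189$.

The last term of (12) is at most $\kappa(1+2/(u\sigma))\le29\kappa/D$. The left side is at least $(1+\kappa/(v\sigma))^{-2}\ge1-28\kappa/D$. Thus $57\kappa/D\ge113/189$, which implies $\kappa\ge D/100$. □

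If a continuous-time event stream is cut into bins of width $\Delta$, then $\kappa$ is of order $\Delta$, while $D$ has a positive limit for $d\ge2$. The obstruction in (c) therefore always applies for small $\Delta$, in agreement with [15]. The environments of part (a) with $d\ge2$ are specific to discrete trials.

### 2.4 The World of EXP and Its Relationship to DBM

For $d=1$, the transition is explicit. Let $\mathcal T$ be the tempered stable subordinator, defined by $\mathbb E e^{-u\mathcal T(r)}=\exp(-r[(1+u)^\beta-1])$. Evaluating $\mathcal T$ at an independent $\mathrm{Gamma}(s)$ time gives Laplace transform $(1+u)^{-\beta s}$. This is the shrinking operation of Lemma 2. The construction of Section 2.1 becomes

$$\gamma_{t+1}=\frac{\mathcal T(R\gamma_t)+Y}{\mathcal T(R)+Y+\bar Y},\tag{13}$$

where $R,Y,\bar Y$ are Gamma variables with shapes $n,\kappa,\bar\kappa$. All the randomness is independent and is drawn afresh on each trial.

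By Pitman and Yor [16, Proposition 21], the ranked jumps of $\mathcal T$ on $[0,R]$, divided by $\mathcal T(R)$, have the Poisson–Dirichlet law $\mathrm{PD}(\beta,\beta n)$ and are independent of $\mathcal T(R)$. Since $\beta n=\alpha\theta$, we can rewrite (13) as

$$\gamma_{t+1}=W\sum_{k\ge1}V_k\xi_k+(1-W)\,\gamma^{\rm new}.\tag{14}$$

Given $\gamma_t$, the ingredients are independent, with

$$W\sim\mathrm{Beta}(\alpha\theta,(1-\alpha)\theta),\quad(V_k)\sim\mathrm{PD}(\beta,\alpha\theta),\quad\xi_k\sim\mathrm{Bernoulli}(\gamma_t),\quad\gamma^{\rm new}\sim\mathrm{Beta}(\kappa,\bar\kappa).$$

For the delta rule, $W=1$. The action of this resampling on Beta laws is also a case of Pitman's coagulation identity [17].

Both (14) and DBM satisfy

$$\mathbb E[\gamma_{t+1}\mid\gamma_t]=\alpha\gamma_t+(1-\alpha)P_0.\tag{15}$$

DBM replaces the whole rate on a fraction $1-\alpha$ of trials. The world of EXP replaces a fraction $1-\alpha$ of it, on average, on every trial, and resamples the remainder. Its Pitman–Yor discount parameter is exactly the learner's temporal discount $\beta$.

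This confirms the suggestion in [1] that the hidden variable should change continually. It cannot, however, be a stationary Gaussian process. The next result assumes neither completeness nor the Markov property.

**Proposition 1.** *Let $(\gamma_t)_{t\in\mathbb Z}$ be a stationary rate process whose Bayesian prediction from the infinite past is $P_t=C+\eta\sum_{k\ge1}\beta^kx_{t-k}$, with $C,\bar C>0$. Then $(\gamma_t)$ is not time-reversible.*

*Proof.* In (5) we have $\alpha<1$ and $P_0>0$, and $(x_2-P_0)-\alpha(x_1-P_0)$ has mean zero given $x_{\le0}$. If the rates are reversible, so are the outcomes. Then

$$\varepsilon=(x_0-P_0)-\alpha(x_1-P_0)$$

has mean zero given $x_{\ge2}$.

Given $x_{\le1}$, the probability that the next $k$ outcomes are all ones is a polynomial in $P_2$ of degree exactly $k$. So $\varepsilon$ is orthogonal to every polynomial in $P_2$, and $\mathbb E[\varepsilon\mid P_2]=0$.

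The event $P_2<C+\eta\beta^2$ has positive probability, since a run of $k$ zeros has probability at least $\bar C^k$. On this event $x_0=x_1=0$, so $\varepsilon=-(1-\alpha)P_0<0$. This is a contradiction. □

The proposition excludes every stationary real-valued Gaussian process, with any link function. It also excludes every stationary change-point model with i.i.d. segment lengths and independent i.i.d. rates, whatever its prior and hazard function.

### 2.5 Beta Beliefs Force EXP

Theorem 1(b) derives Beta beliefs from linear prediction. Conversely, suppose only that an exact learner keeps a Beta belief, and allow its confidence $a+b$ to respond to the data. The next theorem shows that its confidence never does respond.

**Theorem 2.** *Let the state be the rate itself, with kernel $K$ on $[0,1]$, and let $\Theta\subset(0,\infty)$ be nonempty. Suppose that for both outcomes the update (1) maps the family $\{\mathrm{Beta}(a,b):a+b\in\Theta\}$ into itself. Then, almost everywhere and possibly after composition with the flip $\gamma\mapsto\bar\gamma$, the kernel $K$ is constant (independent trials), the identity (FBM), or of the form (13) (EXP).*

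*Proof.* The laws $\nu_{a,b}=\mathrm{Beta}(a,b)K$ are mutually absolutely continuous, and some of them are Beta. So each has the mean and variance of a unique $\mathrm{Beta}(a',b')$, with $(a',b')$ analytic in $(a,b)$. Equality of the higher moments is a family of analytic identities. Hence $\nu_{a,b}=\mathrm{Beta}(a',b')$ on the whole segment $a+b=\theta+1$, for each $\theta\in\Theta$. The Beta laws on such a segment are complete, so their images determine $K$ almost everywhere.

**Step 1: $a'+b'$ is constant on each segment.** Suppose it is not. Then $\Theta$ contains an interval, and by analyticity every $\nu_{a,b}$ is Beta. Divide the densities in

$$\nu_{a,b}=\tfrac a{a+b}\,\nu_{a+1,b}+\tfrac b{a+b}\,\nu_{a,b+1}$$

by the density on the left. This gives $1=c_1y^{p_1}\bar y^{q_1}+c_2y^{p_2}\bar y^{q_2}$ on $(0,1)$, with $c_1,c_2>0$.

The behavior at the endpoints forces $\min_ip_i=\min_iq_i=0$. Either both terms are constant, or the identity reads $y^p+\bar y^q=1$, and differentiation then gives $p=q=1$. By continuity of the exponents, the same alternative holds for all $(a,b)$.

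In the first case $\nu_{a+1,b}=\nu_{a,b}$, so $K$ is constant. In the second, after a flip if needed, $\frac a{a+b}\nu_{a+1,b}(dy)=y\,\nu_{a,b}(dy)$. Iterating shows that $\nu_{a,b}$ has the moments of $\mathrm{Beta}(a,b)$. In both cases $a'+b'$ is constant on each segment, a contradiction.

**Step 2: $a'$ is affine.** Fix $\theta\in\Theta$ and $n=\theta+1$. Let $\theta'\in\Theta$ be the value of $a'+b'$ on this segment. For each interval $E$, the function $a\mapsto\mathrm B(a,n-a)\,\nu_{a,n-a}(E)$ is log-convex by Hölder's inequality.

Shrinking $E$ to a point $y$ shows that $a'\log(y/\bar y)+\chi(a)$ is convex in $a$, for a function $\chi$ that does not depend on $y$. Letting $y\to0$ and $y\to1$ shows that $a'$ is both concave and convex. After a flip if needed,

$$a'=\kappa+\beta a,\qquad b'=\bar\kappa+\beta b,\qquad\beta,\kappa,\bar\kappa\ge0.$$

If $\beta=0$, then $K$ is constant. If $\beta>0$ and $\theta'=\theta$, then $\beta<1$ and $K$ agrees with (13).

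**Step 3: the case $\beta>0$, $\theta'\ne\theta$.** By completeness, $K(y^k)$ is almost everywhere a polynomial in $\gamma$ with leading coefficient $\beta^k(n)_k/(\theta')_k$. Repeat Step 2 on the segment of total $n'=\theta'+1$, obtaining a slope $\beta'$ and an output total $\theta''$. Comparing ratios of successive leading coefficients gives

$$\beta\,\frac{n+k}{\theta'+k}=\beta'\,\frac{n'+k}{\theta''+k}\qquad(k\ge0).$$

As $n\ne n'$, this forces $\theta'=n$ and $\theta''=n'$.

Now $F=K(y)$ is affine with slope $\beta$, and $F(1-F)=\beta^2\gamma\bar\gamma+\ell$ for an affine function $\ell$. Matching second moments on the first segment gives

$$K(y\bar y)=\beta^2\gamma\bar\gamma+\frac n{n+1}\,\ell.$$

The second segment gives the same formula with $n'$ in place of $n$. Thus $\ell=0$, so $F(0)=0$ and $F(1)=1$. Hence $\nu_{a,n-a}=\mathrm{Beta}(a,n-a)$, and $K$ is the identity. □

### 2.6 Generalization to $m$-ary Data

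For $m$ categories, run (2) separately on the indicator $x_t^{(c)}$ of each category $c$. Use common $\eta_j,\beta_j$ and biases $C^{(c)}\ge0$ with $\sum_cC^{(c)}+\sum_j\eta_j(\tau_j-1)=1$. The initial parameter $p$ is now a probability vector, chosen so that every $P_1^{(c)}>0$. Put $\kappa^{(c)}=\theta C^{(c)}/\langle\tau\rangle$.

**Corollary 1.** *Theorem 1 holds for $m$-ary data with the same constants. The quantity $\min(\kappa,\bar\kappa)$ becomes $\min_c\kappa^{(c)}$, Beta laws become Dirichlet laws, and $(0,1)^d$ becomes a product of $d$ simplices.*

*Proof.* Lemma 1 applies to each category, and the construction processes $m$ lists in place of two. For completeness, pass to a subsequence of $k$ along which the $k$th digit is a fixed category. Changing that digit to each of the other $m-1$ categories gives all the derivatives belonging to timescale $j$.

For uniqueness, use the first $m-1$ categories as coordinates and define the maps $J$ by Dirichlet moments. There is one identity (10) and one operator $X$ for each category, and the argument is otherwise unchanged. It yields (9) with multivariate Beta functions.

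For the lower bound, let category $c$ alternate between $\sigma$ and $\delta$. Hold $m-2$ other categories at $\delta$, and give the remaining mass to a category $c'$. Since $\partial_\sigma a_t^{(c')}=-\partial_\sigma a_t^{(c)}$ and $a_t^{(c')}\le\theta-a_t^{(c)}$, we obtain (11) again. □

## 3 Case Study: Knowing Only the Volatility

A learner may know how variable and how persistent the rate is without knowing whether it jumps or drifts. Fix $\alpha,P_0\in(0,1)$ and $\theta_1>0$. Let $\mathcal C$ be the class of all $[0,1]$-valued rate processes, Markov or not, with

$$\mathbb E\gamma_t=P_0,\qquad\mathrm{Cov}(\gamma_t,\gamma_{t'})=\alpha^{|t-t'|}\,\frac{P_0\bar P_0}{\theta_1+1}.$$

This class contains DBM with prior $\mathrm{Beta}(\theta_1P_0,\theta_1\bar P_0)$.

**Corollary 2.** *Run (5) from $P_1=P_0$ with learning rates $G_t=1/(\theta_t+1)$, where*

$$\frac1{\theta_{t+1}}=\frac{\alpha^2}{\theta_t+1}+\frac{1-\alpha^2}{\theta_1}.$$

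*On every trial, this rule minimizes $\sup_{\mathcal C}\mathbb E(x_t-\hat P_t)^2$ over all predictors $\hat P_t(x_{1:t-1})$.*

*Proof.* The first two moments of the outcomes are the same throughout $\mathcal C$, so an affine rule has constant risk. It therefore suffices to find one member of $\mathcal C$ for which the rule is Bayesian.

Start from the DBM prior. On trial $t$, apply (13) with

$$n=\theta_t+1,\qquad\beta=\frac{\alpha\theta_{t+1}}{\theta_t+1},\qquad(\kappa,\bar\kappa)=(1-\alpha)\theta_{t+1}(P_0,\bar P_0).$$

Induction gives $\theta_1\le\theta_{t+1}\le\theta_t+1$, so $\beta<1$. As in Section 2.1, the belief is $\mathrm{Beta}(\theta_tP_t,\theta_t\bar P_t)$, and the rule is Bayesian.

This chain satisfies (15), so it remains to check that its variance is constant. Put $e_t=\mathbb E[P_t\bar P_t]/(P_0\bar P_0)$. Taking variances in (5) gives

$$e_{t+1}=1-\alpha^2+\alpha^2(1-G_t^2)e_t,\qquad e_1=1.$$

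The solution is $e_t=(1+1/\theta_t)/(1+1/\theta_1)$. Hence $\mathbb E[\gamma_t\bar\gamma_t]=\mathbb E[P_t\bar P_t]/(1+1/\theta_t)$ is constant. □

These learning rates are the usual Kalman gains. The new point is that no nonlinear rule has a smaller worst-case error, including any rule that detects change points. As $t\to\infty$,

$$\theta_t\to\frac12\left(\theta_1-1+\sqrt{(\theta_1-1)^2+\frac{4\theta_1}{1-\alpha^2}}\right).$$

As $\alpha\to0$, this recovers the rate $1/(\theta_1+1)$ derived in [1]. For a uniform prior and $\alpha=0.7$, the limiting rate is about $0.282$, compared with $1/3$.

## 4 Discussion

A leaky integrator for categorical outcomes is an exact Bayesian learner, and its parameters identify the world in which this holds. Although EXP stores no separate measure of uncertainty, in that world it loses none: the variance of its belief is $GP_t(1-P_t)$. Theorem 1(b) therefore predicts a learner's uncertainty from its prediction weights, with no further parameters.

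The persistent prior has a structural role beyond improving an approximation. Our construction spends prior pseudo-counts whenever evidence is divided between timescales, and Theorem 1(c) shows that every complete environment pays a cost of this kind. A fitted rule of the form (2) with $\min(\kappa,\bar\kappa)<D/100$ cannot be exact inference in any complete hidden Markov model, however large.

The results have limits. Uniqueness and the lower bound concern complete environments, and Section 1.1 shows that some such restriction is necessary. The two bounds on $\kappa$ differ by a factor of $200(d-1)$. We have not located the exact boundary, or decided whether its dependence on $d$ can be removed. Removing it would be a step toward an exact generative account of power-law forgetting.
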